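# Risk Aversion and Stochastic Dominance on Probability Spaces with Atoms

Claude

*Autonomous unpublished manuscript*

On a nonatomic probability space, a continuous monotone risk function that never increases under conditional expectation is consistent with the increasing convex order. We determine how much of this survives when there are atoms of probability at most $\delta$. For convex, translation equivariant functions with Lipschitz constant $1/\alpha$ in $\mathcal L_1$, and outcomes in $[0,1]$, the largest possible violation is exactly $4^{-k}\binom{2k}{k}$ when $\alpha=k\delta\le 1/2$ with $k$ an integer. For the same class we find the violation, up to an absolute factor, on each individual space with $\delta\le\alpha\le1/2$. For Lipschitz functions on $\mathcal L_p$, convex or not, and nonnegative outcomes in $\mathcal L_r$, $r\ge p$, we find its exact order in $\delta$. The lower bounds come from a new family of coherent risk functions, obtained by randomizing the probabilities in the conditional value at risk.

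*Key words*: risk measures; stochastic orders; dilatation monotonicity; conditional value at risk

*MSC2020 subject classification*: Primary: 91G70, 60E15; secondary: 90C15

## 1. Introduction.

A basic test of a risk model is whether it respects stochastic dominance. The general theorems that guarantee this are proved on nonatomic probability spaces, whereas stochastic programs are usually solved on finitely many weighted scenarios. Our objective is to measure what is lost between the two settings.

Let $(\Omega,\mathcal F,P)$ be a probability space and $\mathcal L_p=\mathcal L_p(\Omega,\mathcal F,P)$, with $p\in[1,\infty)$ and $1/p+1/q=1$. Elements of $\mathcal L_p$ represent costs. We use the following properties of a *risk function* $\rho:\mathcal L_p\to\mathbb R$.

(A1) $\rho$ is convex.

(A2) $\rho(X)\le\rho(Y)$ whenever $X\le Y$.

(A3) $\rho(X+c)=\rho(X)+c$ for every constant $c$.

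(A4) $\rho(tX)=t\rho(X)$ for every $t>0$.

A function with all four is *coherent*. Following Ruszczyński and Shapiro [13], we call $\rho$ *risk averse* if $\rho(\mathbb E[X\mid\mathcal G])\le\rho(X)$ for every $X$ and every $\sigma$-algebra $\mathcal G\subset\mathcal F$. This property is also known as dilatation monotonicity and goes back to Leitner [6]. We call $\rho$ *distribution invariant* if it takes equal values at identically distributed outcomes. The usual stochastic order and the increasing convex order are denoted by $\preceq_{\rm st}$ and $\preceq_{\rm icx}$.

Theorem 5.1 of [13] states that, if the space carries a uniform random variable, a distribution-invariant $\rho$ satisfies

$$X\preceq_{\rm icx}Y\quad\Longrightarrow\quad\rho(X)\le\rho(Y)\tag{1.1}$$

iff it satisfies (A2) and is risk averse. Cherny and Grigoriev [1] showed that, for convex risk measures on a nonatomic space, distribution invariance follows from risk aversion. Extensions, again on nonatomic spaces, are due to Svindland [14] and Rahsepar and Xanthos [10].

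We ask how far the assumption on the space can be relaxed. Let $\delta(P)$ be the largest probability of an atom, with $\delta(P)=0$ if there is none. Our results are as follows.

- On every probability space, the smallest risk-averse function that majorizes $\mathbb E[\,\cdot\mid A]$ has a closed form. It is a weighted average of conditional values at risk, in which the probability of each atom is multiplied by an independent exponential variable (Theorem 3.1).
- Consider risk-averse functions that satisfy (A1)–(A3) and have Lipschitz constant $1/\alpha$ in $\mathcal L_1$, and outcomes $0\le Y\le1$. If $\alpha\le1/2$ and $k$ is a positive integer, the worst violation of (1.1) over all spaces with $\delta(P)\le\alpha/k$ is $4^{-k}\binom{2k}{k}$. Requiring coherence and distribution invariance does not lower this supremum (Theorem 5.1).
- For the same class, the worst violation on each space with $\delta(P)\le\alpha\le1/2$ is determined, up to an absolute factor, by a truncated sum of squared atom probabilities (Theorem 5.2).
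- For Lipschitz risk-averse functions on $\mathcal L_p$ satisfying only (A2), and nonnegative $Y$ in the unit ball of $\mathcal L_r$, $r\ge p$, the worst violation over spaces with $\delta(P)\le\delta$ has order $\delta^{\min\{1/2,\,1/p-1/r\}}$. The only exception is $1/p-1/r=1/2$ with $1<p<2$, where the order is $\sqrt{\delta\log(1/\delta)}$ (Theorems 6.1 and 6.2).

The closest earlier work concerns the transfer of heat or water by repeated averaging. Exchanges between neighbors in a sorted list were used by Zylka [16], Thon and Wallace [15], and Lostaglio and Korzekwa [7] to obtain finite tests of reachability. The countercurrent exchange between two groups of equal bodies was analyzed by Mishchenko and Pshenichka [8] and Czartowski et al. [2]. The latter also approximate general majorization relations between vectors whose coordinates are split into equal parts, with an error bound that grows with the number of coordinates.

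Fritz and Rivera [3] proved that, with $k$ full and $k$ empty identical tanks, the smallest fraction of water that must stay behind is $4^{-k}\binom{2k}{k}$. Using an argument that they credit to the Puzzling Stack Exchange user Nitrodon, they also proved that neighbor exchanges are optimal for identical tanks with arbitrary initial levels. Thus the value of our example on equal atoms, and the optimality of the exchange procedure in that case, are known. To our knowledge, the closed form for arbitrary probabilities, the matching upper bound over all outcomes and all spaces, and Theorems 5.2, 6.1, and 6.2 are new. The idea of solving a sequential pairing recursion by sums of exponential variables comes from the gladiator game of Kaminsky et al. [5]; see also Rinott et al. [11].

In §2 we introduce the random weights. The extremal risk functions are constructed in §3, and §4 contains the inequality behind all upper bounds. Bounded outcomes are treated in §5, and unbounded outcomes and nonconvex functions in §6.

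## 2. Exponential reweighting of atoms.

### 2.1. Notation.

We identify events that differ by a null set. Let $\mathcal T$ be the set of finite products of conditional expectation operators. Every $T\in\mathcal T$ is positive, preserves constants, and is a contraction in each $\mathcal L_p$. A risk-averse function satisfies $\rho(TY)\le\rho(Y)$. On a finite space, *averaging two atoms* means taking the conditional expectation that merges these two atoms and no others.

Let $Y^\downarrow$ be the nonincreasing rearrangement of $Y$ on $(0,1)$. We use the standard formulas for the conditional value at risk (Rockafellar and Uryasev [12]; see also [13, Example 4.3]):

$$L_Y(a):=\int_0^aY^\downarrow(u)\,du=\inf_{t\in\mathbb R}\{ta+\mathbb E[Y-t]_+\}=\max\{\mathbb E[gY]:0\le g\le1,\ \mathbb E[g]=a\}.\tag{2.1}$$

For $Y\ge0$ we also have $L_Y(a)=\int_0^\infty\min\{a,P(Y>t)\}\,dt$. By scaling, these formulas apply to any finite measure. The relation $X\preceq_{\rm icx}Y$ is equivalent to $L_X\le L_Y$ (see Müller and Stoyan [9]).

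For $0\le h\in\mathcal L_q$ and $Y\in\mathcal L_p$, put

$$[h,Y]:=\int_0^1h^\downarrow Y^\downarrow\,du=\int_0^\infty L_Y(P(h>s))\,ds.$$

This expression is sublinear in $Y$ and is at most $\|h\|_q\|Y\|_p$. Moreover,

$$\mathbb E[hX]\le[h,X]\le[h,Y]\qquad\text{if }X\preceq_{\rm icx}Y.\tag{2.2}$$

Let $\Omega_1,\Omega_2,\dots$ be the atoms of $P$, with probabilities $m_1\ge m_2\ge\cdots$, and let $\Omega_0$ be the nonatomic remainder. Take independent exponential variables $\xi_i$ of mean one on an auxiliary space, whose expectation is denoted by $\mathbf E$. Define the random measure

$$M(B):=P(B\cap\Omega_0)+\sum_{i\ge1}\xi_iP(B\cap\Omega_i).$$

Then $\mathbf EM(B)=P(B)$ and $\operatorname{Var}M(B)=\sum_{i\ge1:\,\Omega_i\subset B}m_i^2$. With $M'$ an independent copy of $M$, set

$$\psi(A,B):=\mathbf E\min\{M(A),M'(B)\},\qquad d(A,B):=\min\{P(A),P(B)\}-\psi(A,B).$$

By Jensen's inequality, $d\ge0$. For disjoint $A$ and $B$, we can replace $M'$ by $M$.

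### 2.2. Approximation and estimates.

**Lemma 2.1.** *Let $\mathcal H\subset\mathcal F$ be a finite algebra. There are finite algebras $\mathcal F_n$, with $\mathcal H\subset\mathcal F_n\subset\mathcal F$, such that the random measures $M_n$ of the spaces $(\Omega,\mathcal F_n,P)$ can be coupled with $M$ to satisfy $\mathbf E|M_n(B)-M(B)|\to0$ for all $B\in\mathcal H$. If $\delta>0$ and $\delta(P)\le\delta$, the atoms of $\mathcal F_n$ have probability at most $\delta$ for large $n$.*

**Proof.** Let $\eta_n:=1/n+\sum_{i>n}m_i$. Keep the atoms $\Omega_i$, $1\le i\le n$, together with their variables $\xi_i$. Cut the rest of $\Omega$ into finitely many cells of probability at most $\eta_n$, each contained in a cell of $\mathcal H$. The contributions of this rest to $M_n(B)$ and to $M(B)$ have the same mean, and each has variance at most $\eta_n$. Since $\eta_n\to0$, both assertions follow. □

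For real $k\ge0$, define

$$\kappa(k):=\frac2\pi\int_0^\infty\frac{dt}{(1+t^2)^{k+1}}=\frac{\Gamma(k+1/2)}{\sqrt\pi\,\Gamma(k+1)}.$$

This function decreases from $\kappa(0)=1$, and $\kappa(k)\sim(\pi k)^{-1/2}$ as $k\to\infty$. At positive integers, $\kappa(k)=4^{-k}\binom{2k}{k}\ge1/(2\sqrt k)$.

Let $G_k$ and $G_k'$ be independent gamma variables with shape $k$ and scale one. Their difference has characteristic function $(1+t^2)^{-k}$. The Fourier formula for the first absolute moment and integration by parts give

$$k-\mathbf E\min\{G_k,G_k'\}=\tfrac12\mathbf E|G_k-G_k'|=\frac1\pi\int_0^\infty\frac{1-(1+t^2)^{-k}}{t^2}\,dt=k\kappa(k).\tag{2.3}$$

The integral shows that $k\kappa(k)$ is concave. The Cauchy–Schwarz inequality gives $\kappa(k)\le k^{-1/2}$.

**Lemma 2.2.** *Suppose that $\delta>0$ and $\delta(P)\le\delta$. For all events $A,B$, with probabilities $a,b$,*

$$d(A,B)\le\min\{a,b\}\,\kappa\big(\max\{a,b\}/\delta\big).\tag{2.4}$$

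*Equality holds if each of $A$ and $B$ consists of $k$ atoms of probability $\delta$.*

**Proof.** By symmetry, we may assume that $0<a\le b$. Recall that for $0<x\le y$, the variable $G_x$ is distributed as $\beta G_y$, where $\beta$ is an independent beta variable with parameters $(x,y-x)$ and mean $x/y$. For $x=y$ we take $\beta=1$.

In particular, there are independent $\beta_i$, of mean $m_i/\delta$, such that $\beta_i\xi_i$ is gamma with shape $m_i/\delta$. Add the variables $\delta\beta_i\xi_i$ over the atoms in $A$, together with an independent copy of $\delta G_{P(A\cap\Omega_0)/\delta}$. The sum is distributed as $\delta G_{a/\delta}$, and its conditional expectation given $(\xi_i)$ is $M(A)$. Do the same, independently, for $M'(B)$. With $x=a/\delta$ and $y=b/\delta$, Jensen's inequality and (2.3) yield

$$\psi(A,B)\ge\delta\,\mathbf E\min\{G_x,G_y'\}=\delta\,\mathbf E\min\{\beta G_y,G_y'\}\ge\delta\frac xy\,\mathbf E\min\{G_y,G_y'\}=a(1-\kappa(y)).$$

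This is (2.4). The case of equality is (2.3). □

## 3. The extremal risk functions.

For an event $A$ with $P(A)>0$ and for $Y\in\mathcal L_1$, define

$$R_A(Y):=\mathbf E\Big[\inf_{t\in\mathbb R}\Big\{tM(A)+\int_\Omega[Y-t]_+\,dM\Big\}\Big].\tag{3.1}$$

On a nonatomic space $M=P$, and $R_A/P(A)$ is the conditional value at risk with tail probability $P(A)$.

Apply (2.1) to each realization of $M$. It follows that $R_A$ is sublinear, monotone, and Lipschitz with constant one in $\mathcal L_1$, and that $R_A(Y+c)=R_A(Y)+cP(A)$. Taking $g=\mathbb 1_A$ in (2.1), and interchanging $\mathbf E$ and the infimum in (3.1), we obtain respectively the two inequalities

$$\mathbb E[\mathbb 1_AY]\le R_A(Y)\le L_Y(P(A)).\tag{3.2}$$

For $Y\ge0$ we have

$$R_A(Y)=\int_0^\infty\mathbf E\min\{M(A),M(Y>t)\}\,dt=\int_0^\infty R_A(\mathbb 1_{\{Y>t\}})\,dt.\tag{3.3}$$

Note that $R_A(\mathbb 1_B)$ equals $\min\{P(A),P(B)\}$ if one of $A,B$ contains the other, and equals $\psi(A,B)$ if they are disjoint. The difference between these values is the source of all our lower bounds.

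**Theorem 3.1.** *On every probability space, $R_A$ is risk averse and*

$$R_A(Y)=\sup_{T\in\mathcal T}\mathbb E[\mathbb 1_A\,TY],\qquad Y\in\mathcal L_1.\tag{3.4}$$

*Consequently, $R_A/P(A)$ is coherent and is the smallest risk-averse function that majorizes $\mathbb E[\,\cdot\mid A]$.*

**Proof.** In Steps 1–3 the space is finite. By translation, we may then assume that $Y\ge0$.

*Step 1.* Let $Q$ average two atoms $i,j$ with probabilities $a,b$. We show that $R_A(QY)\le R_A(Y)$. By sublinearity and (3.3), it suffices to consider $Y=\mathbb 1_B$. If $B$ contains both atoms or neither, then $QY=Y$. So let $B=C\cup\{i\}$ with $i,j\notin C$, and put $\lambda:=a/(a+b)$. By (3.3),

$$R_A(Q\mathbb 1_B)=\lambda R_A(\mathbb 1_{C\cup\{i,j\}})+(1-\lambda)R_A(\mathbb 1_C).$$

Put $U:=a\xi_i$ and $V:=b\xi_j$, and define the concave Lipschitz function

$$f(x):=\mathbf E\min\{M(A\setminus\{i,j\})-M(C)+x,\,0\}.$$

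For every event $H$ we have $R_A(\mathbb 1_H)=P(H)+\mathbf E\min\{M(A)-M(H),0\}$. The terms $P(H)$ cancel in the desired inequality, which takes one of four forms:

$$\begin{aligned}
&i\notin A,\ j\in A:&&\lambda\mathbf Ef(-U)+(1-\lambda)\mathbf Ef(V)\le\mathbf Ef(V-U);\\
&i\in A,\ j\notin A:&&\lambda\mathbf Ef(-V)+(1-\lambda)\mathbf Ef(U)\le f(0);\\
&i,j\in A:&&\lambda f(0)+(1-\lambda)\mathbf Ef(U+V)\le\mathbf Ef(V);\\
&i,j\notin A:&&\lambda\mathbf Ef(-U-V)+(1-\lambda)f(0)\le\mathbf Ef(-U).
\end{aligned}$$

The first holds *with equality*. Indeed, $U>V$ with probability $\lambda$, and by the lack of memory of the exponential law, $V-U$ is distributed as $-U$ given this event and as $V$ given its complement.

The second is Jensen's inequality, because $\lambda b=(1-\lambda)a$.

For the third, integration by parts gives $\mathbf Ef(x+c\xi)-f(x)=c\,\mathbf Ef'(x+c\xi)$ for $c>0$ and a standard exponential $\xi$. Since $f'$ is nonincreasing,

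$$(1-\lambda)\big(\mathbf Ef(U+V)-\mathbf Ef(V)\big)=(1-\lambda)a\,\mathbf Ef'(U+V)\le\lambda b\,\mathbf Ef'(V)=\lambda\big(\mathbf Ef(V)-f(0)\big).$$

The fourth is the third applied to $f(-\,\cdot)$, with $U$ and $V$ interchanged.

*Step 2.* Let $\mathcal G$ be a subalgebra. Consider the closure of the set of vectors obtained from $Y$ by repeatedly averaging two atoms in a common cell of $\mathcal G$. This set is compact and invariant under such averagings. An element of least $\mathcal L_2$ norm must therefore be constant on the cells of $\mathcal G$, and so it equals $\mathbb E[Y\mid\mathcal G]$. By Step 1 and continuity, $R_A$ is risk averse.

*Step 3.* List the atoms so that $Y$ is nonincreasing. Then $Y$ is a nonnegative combination of indicators of initial segments of the list, and by (3.3), $R_A$ is additive on the cone of such combinations.

Suppose that an atom $i\notin A$ is immediately followed by an atom $j\in A$, and let $Q$ average them. The operator $Q$ preserves this cone. The only initial segment whose indicator it changes is the one ending at $i$. By the case of equality in Step 1, $R_A(QY)=R_A(Y)$. Since $QY$ takes the same value at $i$ and $j$, we can interchange these atoms in the list and continue.

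After finitely many interchanges, $A$ is an initial segment. The resulting vector $TY$ has level sets that contain $A$ or are contained in it. Hence $R_A(Y)=R_A(TY)=\mathbb E[\mathbb 1_ATY]$.

*Step 4.* Let the space be arbitrary, $Y$ simple, and $\mathcal G$ finite. Apply Lemma 2.1 to the algebra $\mathcal H$ generated by $A$, $Y$, and $\mathcal G$. By translation and (3.3), the functions (3.1) of the spaces $(\Omega,\mathcal F_n,P)$ converge to $R_A$ at every $\mathcal H$-measurable outcome. Steps 2 and 3 thus give

$$R_A(\mathbb E[Y\mid\mathcal G])\le R_A(Y)\le\sup_{T\in\mathcal T}\mathbb E[\mathbb 1_ATY].$$

All three terms are Lipschitz in $Y$, so these inequalities extend to $\mathcal L_1$. The first extends to every $\mathcal G$, because $\mathbb E[Y\mid\mathcal G]$ is an $\mathcal L_1$ limit of conditional expectations with respect to finite subalgebras of $\mathcal G$. Hence $R_A$ is risk averse. By (3.2), $\mathbb E[\mathbb 1_ATY]\le R_A(TY)\le R_A(Y)$, which completes the proof of (3.4).

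Finally, a risk-averse majorant $\rho$ of $\mathbb E[\,\cdot\mid A]$ satisfies $\rho(Y)\ge\rho(TY)\ge\mathbb E[TY\mid A]$ for all $T\in\mathcal T$. By (3.4), $\rho\ge R_A/P(A)$. □

## 4. Rearrangement by conditional expectations.

The operator in Step 3 depends on the single event $A$. For upper bounds we need one operator that serves a whole chain of events, and these may overlap the level sets of $Y$ in any way. In the next lemma the masses need not add up to one; the definition of $\psi$ is unchanged.

**Lemma 4.1.** *Let a finite set of atoms with positive masses be given two linear orders, called the source and the target. There is a product $T$ of averagings of two atoms with the following property. For every initial segment $B$ of the source, $T\mathbb 1_B$ is nonincreasing in the target order, and*

$$\int_AT\mathbb 1_B\,dP\ge\psi(A,B)\quad\text{for every initial segment }A\text{ of the target.}\tag{4.1}$$

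**Proof.** We use induction on the number of atoms. For one atom, take the identity.

Let $j$ be the first atom of the target. Relabel as $1,\dots,k$, in source order, the atoms that precede $j$ in the source. Let $Q_l$ average $l$ and $j$, and put $S_l:=Q_1\cdots Q_l$, with $S_0$ the identity. Let $T'$ be the operator given by the induction hypothesis for the atoms other than $j$, with the induced orders, extended so that it leaves the value at $j$ unchanged. Define $T:=T'S_k$. Inequality (4.1) is trivial for $A=\varnothing$, so write $A=A'\cup\{j\}$ with $j\notin A'$.

Suppose first that $j\in B$, and put $B':=B\setminus\{j\}$. Then $S_k\mathbb 1_B=\mathbb 1_B$, so $T\mathbb 1_B=\mathbb 1_{\{j\}}+T'\mathbb 1_{B'}$. This vector is nonincreasing in the target order, and

$$\int_AT\mathbb 1_B\,dP\ge m_j+\psi(A',B')\ge\psi(A,B).$$

The last step is Jensen's inequality in the two exponential variables attached to $j$.

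If $j\notin B$, then $B=B_l:=\{1,\dots,l\}$ for some $0\le l\le k$. We use induction on $l$, the case $l=0$ being trivial. Put $\lambda:=m_l/(m_l+m_j)$. We have $S_k\mathbb 1_{B_l}=S_l\mathbb 1_{B_l}$ and

$$Q_l\mathbb 1_{B_l}=\lambda\mathbb 1_{B_l\cup\{j\}}+(1-\lambda)\mathbb 1_{B_{l-1}}.$$

Since $S_{l-1}$ fixes $\mathbb 1_{B_l\cup\{j\}}$, it follows that

$$T\mathbb 1_{B_l}=\lambda\big(\mathbb 1_{\{j\}}+T'\mathbb 1_{B_l}\big)+(1-\lambda)T\mathbb 1_{B_{l-1}}.$$

This vector is nonincreasing in the target order, and its integral over $A$ is at least

$$\lambda m_j+\lambda\psi(A',B_l)+(1-\lambda)\psi(A,B_{l-1}).\tag{4.2}$$

We claim that (4.2) equals $\psi(A,B_l)$. Subtract $\min\{m_j\xi_j,m_l\xi_l'\}$, whose mean is $\lambda m_j$, from both $M(A)$ and $M'(B_l)$. With probability $\lambda$ the term $m_j\xi_j$ is removed entirely, and what remains of $m_l\xi_l'$ is again exponential with mean $m_l$. With probability $1-\lambda$ the roles are reversed. This gives the three terms of (4.2). □

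For nonnegative $h\in\mathcal L_q$ and $Y\in\mathcal L_p$, define

$$D(h,Y):=\int_0^\infty\!\!\int_0^\infty d(\{h>s\},\{Y>t\})\,ds\,dt.$$

**Theorem 4.1.** *On every probability space, for all nonnegative $h\in\mathcal L_q$ and $Y\in\mathcal L_p$,*

$$\sup_{T\in\mathcal T}\mathbb E[h\,TY]\ge[h,Y]-D(h,Y).\tag{4.3}$$

*If the space is finite and a linear order of its atoms is fixed, there is a single $T\in\mathcal T$ such that $TY$ is nonincreasing and $\mathbb E[h\,TY]\ge[h,Y]-D(h,Y)$ for every nonnegative nonincreasing $h$.*

**Proof.** The right-hand side of (4.3) equals $\int_0^\infty\int_0^\infty\psi(\{h>s\},\{Y>t\})\,ds\,dt$. On a finite space, choose a source order in which $Y$ is nonincreasing and integrate (4.1) over the level sets. This proves both assertions for finite spaces. Lemma 2.1 then gives (4.3) for simple $h$ and $Y$ on any space. The general case follows by approximating $h$ and $Y$ from below, using the positivity of $T$ and monotone convergence. □

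## 5. Bounded outcomes.

For $\alpha\in(0,1]$, let $\mathcal R_\alpha$ be the class of risk-averse functions on $\mathcal L_1$ that satisfy (A1)–(A3) and have Lipschitz constant at most $1/\alpha$. It contains the conditional value at risk with tail probability $\alpha$. The largest violation of (1.1) in this class is

$$\Delta_\alpha(P):=\sup\{\rho(X)-\rho(Y):\ \rho\in\mathcal R_\alpha,\ X\preceq_{\rm icx}Y,\ 0\le Y\le1\}.$$

**Lemma 5.1.** *If $\varphi$ is concave on $[0,1]$ and $d(A,B)\le\varphi(P(A))$ for all events $A,B$, then $\Delta_\alpha(P)\le\varphi(\alpha)/\alpha$.*

**Proof.** By [13, Theorem 2.2], a continuous function satisfying (A1)–(A3) has the representation

$$\rho(X)=\sup_{h\in\operatorname{dom}\rho^*}\{\mathbb E[hX]-\rho^*(h)\},$$

where the domain of the conjugate $\rho^*$ consists of probability densities. For $\rho\in\mathcal R_\alpha$, the Lipschitz condition forces $h\le1/\alpha$ on this domain. For each such $h$, (2.2), (4.3), and risk aversion give

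$$\mathbb E[hX]-\rho^*(h)\le\sup_{T\in\mathcal T}\{\mathbb E[hTY]-\rho^*(h)\}+D(h,Y)\le\rho(Y)+D(h,Y).$$

Since $0\le Y\le1$ and $\int_0^{1/\alpha}P(h>s)\,ds=1$, Jensen's inequality yields

$$D(h,Y)\le\int_0^{1/\alpha}\varphi(P(h>s))\,ds\le\varphi(\alpha)/\alpha.$$

Taking the supremum over $h$ completes the proof. □

### 5.1. The best constant.

**Theorem 5.1.** *Let $\delta>0$ and $\alpha\in(0,1]$. If $\delta(P)\le\delta$, then*

$$\Delta_\alpha(P)\le\kappa(\alpha/\delta).\tag{5.1}$$

*Suppose, further, that $\alpha=k\delta\le1/2$ for an integer $k$. Then:*

(i) *On every space with $\delta(P)\le\delta$ that has at least $2k$ atoms of probability $\delta$, we have $\Delta_\alpha(P)=4^{-k}\binom{2k}{k}$.*

(ii) *For every $\eta>0$ there exist a finite space with $\delta(P)\le\delta$, a coherent distribution-invariant $\rho\in\mathcal R_\alpha$, and events $A,B$ such that $\mathbb 1_A\preceq_{\rm st}\mathbb 1_B$ and*

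$$\rho(\mathbb 1_A)-\rho(\mathbb 1_B)>4^{-k}\binom{2k}{k}-\eta.$$

**Proof.** Since $\kappa$ is decreasing, Lemma 2.2 gives $d(A,B)\le\varphi(P(A))$ for the concave function $\varphi(a):=a\kappa(a/\delta)$. Lemma 5.1 yields (5.1).

For (i), let $A$ and $B$ be disjoint, each consisting of $k$ atoms of probability $\delta$. By Theorem 3.1, $\rho:=R_A/\alpha$ belongs to $\mathcal R_\alpha$. By Lemma 2.2, $\rho(\mathbb 1_A)-\rho(\mathbb 1_B)=d(A,B)/\alpha=\kappa(k)$.

For (ii), start with such $A$ and $B$ in a finite space. Decrease all probabilities slightly and put the excess on a new atom, so that all atoms have probability less than $\delta$ and $P(A)<P(B)$. These conditions are open. By avoiding finitely many hyperplanes, we can also arrange that different events have different probabilities. Identically distributed outcomes are then equal, so every risk function is distribution invariant.

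Fix $\lambda\in(0,1)$ and consider the coherent risk-averse function

$$\rho:=\lambda R_A/P(A)+(1-\lambda)\mathbb E.$$

Its Lipschitz constant is at most $\lambda/P(A)+1-\lambda$, which is less than $1/\alpha$ if the perturbation is small enough. As the perturbation vanishes, $\rho(\mathbb 1_A)-\rho(\mathbb 1_B)\to\lambda\kappa(k)$. It remains to choose $\lambda$ close to one. □

In part (ii), the function $\rho$ has every property required of it in [13, Theorem 5.1], and it is coherent. Only the uniform random variable is missing, and the violation already occurs for the usual stochastic order.

**Example 5.1.** With 1,000 equally likely scenarios and $\alpha=0.05$, we have $\Delta_\alpha(P)=\kappa(50)\approx0.0796$. Two identically distributed costs can receive risk values that differ by almost $8\%$ of their range, and no function in $\mathcal R_\alpha$ separates them further.

### 5.2. The violation on a given space.

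For an individual space, the largest atom does not determine the size of the violation. Let $w$ be the random variable equal to $m_i$ on $\Omega_i$, $i\ge1$, and to zero on $\Omega_0$. Define

$$\sigma_\alpha(P):=\sqrt{L_w(\alpha)}.$$

Thus $\sigma_\alpha(P)^2$ is the sum of $m_i^2$ over the largest atoms, up to total probability $\alpha$, with the last atom counted proportionally.

**Theorem 5.2.** *If $\delta(P)\le\alpha\le1/2$, then*

$$\frac{\sigma_\alpha(P)}{108\,\alpha}\le\Delta_\alpha(P)\le\frac{\sigma_\alpha(P)}{\alpha}.$$

**Proof.** Write $\sigma:=\sigma_\alpha(P)$. For events $A,B$, put $S:=M(A)-M'(B)$ and $S_0:=S-\mathbf ES$. The identity $2\min\{x,y\}=x+y-|x-y|$ gives

$$d(A,B)=\tfrac12\big(\mathbf E|S|-|\mathbf ES|\big).\tag{5.2}$$

Since $\operatorname{Var}M(B)=\mathbb E[w\mathbb 1_B]\le L_w(P(B))$, we obtain

$$d(A,B)\le\tfrac12\mathbf E|S_0|\le\tfrac12\big(L_w(P(A))+L_w(P(B))\big)^{1/2}.$$

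By Lemma 2.1, $B$ can be cut into finitely many pieces of probability at most $\alpha$. If $P(B)>P(A)+\alpha$, we may therefore replace $B$ by a subset with probability in $[P(A),P(A)+\alpha]$, and this does not decrease $d(A,B)$. Hence Lemma 5.1 applies with the concave function

$$\varphi(a):=\big(\tfrac12L_w(\min\{a+\alpha,1\})\big)^{1/2}.$$

As $L_w(2\alpha)\le2L_w(\alpha)$, we have $\varphi(\alpha)\le\sigma$. This proves the upper bound.

For the lower bound, we may assume that $\delta:=\delta(P)>0$. We construct two pairs of disjoint events, each with $P(B)\le P(A)\le2\alpha$ and $P(A)>0$.

Let $I:=\{i:m_1+\dots+m_{i-1}<\alpha\}$ and $v^2:=\sum_{i\in I}m_i^2$. Then $v\ge\sigma$ and $\sum_{i\in I}m_i\le2\alpha$. For the first pair, let $A$ and $B$ be the unions of the atoms with odd and even indices in $I$, respectively. Then $0\le\mathbf ES\le\delta$ and

$$\mathbf ES_0^2=v^2,\qquad\mathbf ES_0^4=3v^4+6\sum_{i\in I}m_i^4\le9v^4.$$

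Hölder's inequality gives $\mathbf E|S_0|\ge(\mathbf ES_0^2)^{3/2}(\mathbf ES_0^4)^{-1/2}\ge v/3$. By (5.2), $d(A,B)\ge\sigma/6-\delta$.

For the second pair, let $B:=\Omega_1$ and choose a disjoint $A$ with $\delta\le P(A)\le2\delta$. This is possible because $\delta\le1/2$. By Jensen's inequality,

$$d(A,B)\ge\delta-\mathbf E\min\{2\delta,\delta\xi_1\}=\delta e^{-2}\ge\delta/8.$$

Since $\frac19(\sigma/6-\delta)+\frac89(\delta/8)=\sigma/54$, one of the two pairs has $d(A,B)\ge\sigma/54$. For that pair, put

$$\rho:=\frac{R_A}{2\alpha}+\Big(1-\frac{P(A)}{2\alpha}\Big)\mathbb E,\qquad X:=\frac{P(B)}{P(A)}\mathbb 1_A,\qquad Y:=\mathbb 1_B.$$

The function $\rho$ is coherent and risk averse, with Lipschitz constant at most $1/(2\alpha)+1\le1/\alpha$. Also, $L_X\le L_Y$ and $\mathbb E[X]=\mathbb E[Y]$. Hence $\Delta_\alpha(P)\ge\rho(X)-\rho(Y)=d(A,B)/(2\alpha)\ge\sigma/(108\alpha)$. □

For example, let $\delta\le\alpha\le1/2$. The violation has order $\sqrt{\delta/\alpha}$ if the space consists of atoms of probability $\delta$. It has order $\delta/\alpha$ if there is one such atom and the rest of the space is nonatomic.

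## 6. Unbounded outcomes and nonconvex risk functions.

Theorem 5.1 of [13] is stated in $\mathcal L_p$ and does not require convexity. We now drop (A1) and (A3) and allow unbounded nonnegative costs. Let $p\le r\le\infty$ and $\theta:=1/p-1/r$. For $0<\delta\le1/2$, define

$$\varepsilon(\delta):=\begin{cases}\delta^\theta&\text{if }\theta<1/2,\\ \sqrt{\delta\log(1/\delta)}&\text{if }\theta=1/2\text{ and }1<p<2,\\ \sqrt\delta&\text{otherwise.}\end{cases}$$

In this section, $C$ and $c$ denote positive constants that depend only on $p$ and $r$. Note that $\delta^\theta\le C\varepsilon(\delta)$ in all cases.

### 6.1. The upper bound.

**Lemma 6.1.** *If $\delta(P)\le\delta$, then $D(h,Y)\le C\varepsilon(\delta)\|h\|_q\|Y\|_r$ for all nonnegative $h\in\mathcal L_q$ and $Y\in\mathcal L_r$.*

**Proof.** Put $a(s):=P(h>s)$, $b(t):=P(Y>t)$, and $\varphi(u):=\min\{u,\sqrt{\delta u}\}$. By Lemma 2.2, Fubini's theorem, and Hölder's inequality with $1/q+1/r+\theta=1$,

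$$D(h,Y)\le\iint\varphi(\min\{a(s),b(t)\})\,ds\,dt=\int_0^1h^\downarrow Y^\downarrow\varphi'\,du\le\|h\|_q\|Y\|_r\|\varphi'\|_{1/\theta}.$$

We have $0\le\varphi'(u)\le\min\{1,\sqrt{\delta/u}\}$. The last norm is therefore at most $C\delta^\theta$, $C\sqrt{\delta\log(1/\delta)}$, or $C\sqrt\delta$, according as $\theta<1/2$, $\theta=1/2$, or $\theta>1/2$.

It remains to remove the logarithm when $(q,r)$ is $(2,\infty)$ or $(\infty,2)$. Since $D$ is symmetric, it suffices to treat the first case. If $b:=b(t)>0$, Lemma 2.2 gives

$$\int_0^\infty d(\{h>s\},\{Y>t\})\,ds\le\sqrt{\delta/b}\int_0^\infty\min\{a(s),b\}\,ds=\sqrt{\delta/b}\,L_h(b)\le\sqrt\delta\,\|h\|_2.$$

Integration over $0\le t\le\|Y\|_\infty$ completes the proof. □

The next lemma takes the place of conjugate duality. Its first step uses the level function construction of Halperin [4].

**Lemma 6.2.** *Consider a finite space with atoms $1,\dots,n$, listed in any order, whose probabilities $m_i$ are at most $\delta$. Let $X$ and $Z$ be nonincreasing, with $0\le Z\le K$. Suppose that $\eta\ge0$ and $\mathbb E[h(X-Z)]\le\eta\|h\|_q$ for every nonnegative nonincreasing $h$. Then*

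$$\inf_{T\in\mathcal T}\|[X-TZ]_+\|_p\le\eta+K\delta^{1/p}.$$

**Proof.** Put $t_i:=m_1+\dots+m_i$ and $t_0:=0$. Let $G$ be the least nondecreasing concave majorant of $L_X-L_Z$ on $[0,1]$. Then $G(0)=0$, and $G$ has a constant slope $g_i$ on each interval $(t_{i-1},t_i)$, where $g_1\ge\dots\ge g_n\ge g_{n+1}:=0$. Moreover,

$$G(t_i)=L_X(t_i)-L_Z(t_i)\qquad\text{whenever }g_i>g_{i+1}.\tag{6.1}$$

Take $h:=g^{p-1}\mathbb 1_{\{g>0\}}$ and $h_{n+1}:=0$. Summation by parts and (6.1) give

$$\|g\|_p^p=\sum_{i=1}^n(h_i-h_{i+1})G(t_i)=\mathbb E[h(X-Z)]\le\eta\|h\|_q.$$

Hence $\|g\|_p\le\eta$.

Put $W:=X-g$. Then $\sum_{l\le i}m_lW_l\le L_Z(t_i)$ for every $i$. If $g_i>g_{i+1}$, this is an equality by (6.1), and comparison with the inequalities for $i-1$ and $i+1$ gives $W_i\ge Z_i\ge Z_{i+1}\ge W_{i+1}$. If $g_i=g_{i+1}$, then $W_i\ge W_{i+1}$ because $X$ is nonincreasing. Thus $W$ is nonincreasing and $L_W\le L_Z$. In particular, $W\le Z_1\le K$.

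Consider the nonincreasing vectors $V$ in the closure of $\{TZ:T\in\mathcal T\}$ that satisfy $L_V\ge L_W$. They form a compact set containing $Z$. Choose such a $V$ of least $\mathcal L_2$ norm; clearly $0\le V\le K$.

If $V_i>V_{i+1}$, averaging these two atoms keeps the vector nonincreasing and strictly reduces its norm. It lowers $L_V(t_i)$ by at most $\delta(V_i-V_{i+1})$ and leaves $L_V$ unchanged at the other nodes. By minimality, it must violate the constraint $L_V\ge L_W$. Therefore

$$L_V(t_i)-L_W(t_i)\le\delta(V_i-V_{i+1})\qquad\text{whenever }V_i>V_{i+1}.\tag{6.2}$$

Let $\{i+1,\dots,l\}$ be a maximal block on which $V$ is constant. There $W-V$ is nonincreasing, so it is positive on an initial part $\{i+1,\dots,l'\}$, possibly empty. The integral of $[W-V]_+$ over the block is

$$(L_W-L_V)(t_{l'})+(L_V-L_W)(t_i)\le(L_V-L_W)(t_i).$$

The right-hand side is zero for the first block and is bounded by (6.2) for the others. Summing over the blocks gives $\mathbb E[W-V]_+\le\delta K$. Since also $[W-V]_+\le K$, we obtain $\|[W-V]_+\|_p\le K\delta^{1/p}$. The assertion follows from $[X-V]_+\le g+[W-V]_+$. □

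**Theorem 6.1.** *Suppose that $\delta(P)\le\delta$, $X\in\mathcal L_p$, $0\le Y\in\mathcal L_r$, and $X\preceq_{\rm icx}Y$. Then*

$$\inf_{T\in\mathcal T}\|[X-TY]_+\|_p\le C\varepsilon(\delta)\|Y\|_r.\tag{6.3}$$

*Consequently, if $\rho$ is risk averse, satisfies (A2), and has Lipschitz constant $\ell$ in $\mathcal L_p$, then*

$$\rho(X)\le\rho(Y)+C\ell\,\varepsilon(\delta)\|Y\|_r.\tag{6.4}$$

**Proof.** If $Y=0$, then $X\le0$ and there is nothing to prove. Otherwise, for (6.3) we may assume that $\|Y\|_r=1$. Put $K:=\delta^{-1/r}$. Then $\|[Y-K]_+\|_p\le\delta^\theta$: this is trivial for $r=\infty$, and for finite $r$ it follows from $\mathbb E[Y^p\mathbb 1_{\{Y>K\}}]\le K^{p-r}$.

By approximation with simple functions and Lemma 2.1, there is a finite algebra $\mathcal G$, with atoms of probability at most $\delta$, such that

$$X_0:=\mathbb E[X\mid\mathcal G],\qquad Y_0:=\mathbb E[\min\{Y,K\}\mid\mathcal G]$$

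satisfy $\|X-X_0\|_p\le\delta^\theta$ and $\|Y-Y_0\|_p\le2\delta^\theta$. Note that $\|Y_0\|_r\le1$.

Order the atoms of $\mathcal G$ so that $X_0$ is nonincreasing. Let $T_0$ be the operator that Theorem 4.1 provides for $Y_0$ on this finite space, and put $Z:=T_0Y_0$. Then $Z$ is nonincreasing and $0\le Z\le K$. Let $h$ be $\mathcal G$-measurable, nonnegative, and nonincreasing. By (2.2), and by Theorem 4.1 and Lemma 6.1 applied on $(\Omega,\mathcal G,P)$,

$$\mathbb E[hX_0]=\mathbb E[hX]\le[h,Y]\le[h,Y_0]+2\delta^\theta\|h\|_q\le\mathbb E[hZ]+C\varepsilon(\delta)\|h\|_q.$$

Since $K\delta^{1/p}=\delta^\theta$, Lemma 6.2 gives $\inf_T\|[X_0-TZ]_+\|_p\le C\varepsilon(\delta)$. This implies (6.3), because $TZ\le TT_0\mathbb E[Y\mid\mathcal G]$ and $\|X-X_0\|_p\le\delta^\theta$.

Finally, for every $T\in\mathcal T$,

$$\rho(X)\le\rho(TY+[X-TY]_+)\le\rho(Y)+\ell\,\|[X-TY]_+\|_p,$$

and (6.4) follows. □

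### 6.2. The lower bound.

None of the rates in Theorem 6.1 can be improved, even under much stronger assumptions on $\rho$, $X$, and $Y$.

**Theorem 6.2.** *For every $\delta\in(0,1/2]$ there exist a finite space with $\delta(P)\le\delta$, a coherent, risk-averse, distribution-invariant function $\rho$ with Lipschitz constant at most $2$ in $\mathcal L_p$, and nonnegative outcomes $X\preceq_{\rm st}Y$, $Y\ne0$, such that*

$$\rho(X)-\rho(Y)\ge c\,\varepsilon(\delta)\|Y\|_r.$$

**Proof.** Choose $n=2^J$ with $1/\delta<n\le2/\delta$. Begin with $n$ equally likely atoms, divided into two halves. For $0\le j<J$, let $A_j$ and $B_j$ consist of the first $2^j$ atoms of the first and the second half, respectively, and put $a_j:=2^j/n$. For a nonempty $I\subset\{0,\dots,J-1\}$, define

$$h:=\sum_{j\in I}a_j^{-1/q}\mathbb 1_{A_j},\qquad X:=\sum_{j\in I}a_j^{-1/r}\mathbb 1_{A_j},\qquad Y:=\sum_{j\in I}a_j^{-1/r}\mathbb 1_{B_j},$$

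$$\rho:=\frac1{\|h\|_q}\sum_{j\in I}a_j^{-1/q}R_{A_j}+\Big(1-\frac{\mathbb E[h]}{\|h\|_q}\Big)\mathbb E.\tag{6.5}$$

By Theorem 3.1, $\rho$ is coherent and risk averse. Since the $A_j$ are nested, (3.2) gives

$$\sum_{j\in I}a_j^{-1/q}R_{A_j}(Z)\le[h,Z]\le\|h\|_q\|Z\|_p.$$

By sublinearity, the Lipschitz constant of $\rho$ is at most $2$.

The outcomes $X$ and $Y$ have the same mean. We use (3.3), discard the nonnegative terms with $j\ne l$, and apply the case of equality in Lemma 2.2:

$$\|h\|_q\big(\rho(X)-\rho(Y)\big)=\sum_{j,l\in I}a_j^{-1/q}a_l^{-1/r}d(A_j,B_l)\ge\sum_{j\in I}a_j^\theta\kappa(2^j)\ge\frac1{2\sqrt n}\sum_{j\in I}a_j^{\theta-1/2}.$$

If $I$ is a singleton, then $\|h\|_q=\|Y\|_r=1$. The choice $I=\{0\}$ gives a violation of at least $n^{-\theta}/2$, and $I=\{J-1\}$ gives at least $n^{-1/2}/3$. These cover the first and third cases in the definition of $\varepsilon$.

If $\theta=1/2$ and $1<p<2$, take $I=\{0,\dots,J-1\}$. Here $q$ and $r$ are finite and $1/q+1/r=1/2$. Summing a geometric series, we get $h\le Ca_j^{-1/q}$ on $A_j\setminus A_{j-1}$, where $A_{-1}:=\varnothing$. Hence $\|h\|_q\le CJ^{1/q}$, and similarly $\|Y\|_r\le CJ^{1/r}$. It follows that

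$$\frac{\rho(X)-\rho(Y)}{\|Y\|_r}\ge c\,\frac{J^{1-1/q-1/r}}{\sqrt n}=c\sqrt{J/n},$$

which has the order of $\varepsilon(\delta)$.

Finally, perturb the probabilities so that they remain less than $\delta$, every atom of the first half is lighter than every atom of the second, and different events have different probabilities. Keep the numbers $a_j$ and the vectors $h,X,Y$, and define $\rho$ by (6.5) on the new space. It is still coherent and risk averse, with Lipschitz constant at most $2$. It is now also distribution invariant, and $P(A_j)\le P(B_j)$ for all $j$ gives $X\preceq_{\rm st}Y$. By continuity, a small enough perturbation retains at least half of the ratio $(\rho(X)-\rho(Y))/\|Y\|_r$. □

**Remark 6.1.** For $r=p$ we have $\varepsilon(\delta)=1$. Hence no uniform approximate version of (1.1) holds on the unit ball of $\mathcal L_p$, however small the atoms are. For nonnegative outcomes, a bound on any higher moment restores one.

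**Remark 6.2.** We do not claim that (5.1) is exact when $\alpha/\delta$ is not an integer or $\alpha>1/2$, and the constant $108$ in Theorem 5.2 has not been optimized. Theorem 6.1 does not cover outcomes $Y$ that take negative values.
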